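# MONTE CARLO OPTIMISTIC POLICY ITERATION CAN FAIL UNDER EVERY NONUNIFORM LAW ON FOUR OR MORE STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discounted Monte Carlo optimistic policy iteration converges when the updated state is drawn uniformly (Tsitsiklis, 2002). Recent examples show that it can cycle under certain nonuniform sampling laws. We prove that, on four or more states, the uniform law is the only one that guarantees convergence for every MDP and every bounded unbiased return. Two mechanisms are needed. If no sampling probability is shared by all states but one, a two-action MDP makes the recursion fail with probability at least $1-\delta$ for every bounded unbiased return, from an open set of initial values and with small stepsizes. This case includes three states. If a single state has a different probability, we prove that the mean dynamics have no attracting cycle. A bounded mean-zero perturbation of the returns can nevertheless sustain an oscillation forever. No proof uses numerical certification.

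## 1 INTRODUCTION

Monte Carlo optimistic policy iteration (OPI) updates the value estimate $J$ at one sampled state and then recomputes the greedy policy $\mu$. If state $i$ is drawn with probability $q_i$, the mean motion is

$$\dot J=D(J^\mu-J),\qquad D=\operatorname{diag}(q_1,\dots,q_n).$$

Tsitsiklis (2002) established convergence for uniform $q$ and left the nonuniform case open. Chen (2026) and Anonymous (2027) certify an attracting cycle at $q=(0.02,0.18,0.80)$ by interval arithmetic. The main theorem of the latter paper deduces nonconvergence with probability at least $1-\delta$.

These examples choose the law together with the MDP. Here the law is given, and we ask whether some MDP defeats it. The construction depends on the number of *exceptional states*,

$$\kappa(q)=n-\max_i|\{j:q_j=q_i\}|.$$

The uniform law has $\kappa=0$. The nonuniform laws $(a,\dots,a,b)$ and their permutations have $\kappa=1$. All other laws have $\kappa\ge2$.

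**Contributions.** First, we extend the high-probability nonconvergence theorem to every law with $\kappa\ge2$ (Theorem 1(a)). Second, we show that no other law admits an attracting mean cycle (Proposition 3). Third, we defeat every law with $\kappa=1$ and $n\ge4$ by a mechanism driven by noise (Theorem 1(b)).

**Relation to convergence results.** The returns in all our examples satisfy the hypotheses of the uniform convergence theorem. For $n\ge4$ we therefore obtain its exact converse (Corollary 1).

## 2 SETUP AND THE UNIFORM GUARANTEE

A finite MDP has $n$ states, costs $g(i,k)$ and transition rows $P(i,k)$ for actions $k$, and a discount factor $\alpha\in(0,1)$. Put

$$Q_i(k;J)=g(i,k)+\alpha P(i,k)J,\qquad (TJ)_i=\min_kQ_i(k;J).$$

Let $J^*$ be the fixed point of $T$, let $J^\mu$ be the value of a deterministic policy $\mu$, and let $G(J)$ be the set of policies greedy for $J$.

At time $t$, a tie-breaking rule selects $\mu_t\in G(J_t)$. A state $I_t$ is drawn from a fixed positive law $q$, independently of the history $\mathcal F_t$, and

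$$J_{t+1}=J_t+\gamma_te_{I_t}\big(R_t-J_t(I_t)\big).\tag{1}$$

A *schedule* is a deterministic sequence $\gamma_t\in(0,1]$ with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. A return is *admissible* if it is uniformly bounded and $\mathbb E[R_t\mid\mathcal F_t,I_t=i]=J^{\mu_t}(i)$. These are the return assumptions of Anonymous (2027), and they cover full discounted and geometric-horizon rollouts. The mean inclusion is

$$\dot J\in D\operatorname{co}\{J^\mu-J:\mu\in G(J)\}.\tag{2}$$

Call $q$ *safe* if $J_t\to J^*$ almost surely for every MDP on $n$ states, tie-breaking rule, initial value, schedule and admissible return.

**Proposition 1** (Tsitsiklis, 2002; in this form, Anonymous, 2027, Proposition 1)**.** *The uniform law is safe.*

Each construction below uses three or four of the states. We make the others absorbing, cost-free and unreachable, and omit them from the notation. Actions can be duplicated so that all states have equally many.

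## 3 COUNTEREXAMPLES AND MAIN RESULTS

Let $F$ be an upper semicontinuous map on $\mathbb R^d$ with nonempty compact convex values. A *stable cycle* of $\dot x\in F(x)$ is an asymptotically stable nonconstant periodic orbit near which forward solutions are unique. Write $v\in F^\eta(x)$ if $\operatorname{dist}(v,F(x'))\le\eta$ for some $x'$ with $|x'-x|\le\eta$.

**Proposition 2** (Limiting cycles)**.** *Let $\kappa(q)\ge2$. For some $d\in\{3,4\}$ there is a map $F$ that has a stable cycle and the following property. Given $\eta>0$ and a bounded set $U$, for every $\alpha$ close enough to $1$ there are a two-action MDP on $d$ of the states and an invertible matrix $S$ such that*

$$SD(J^\mu-J)\in F^\eta(SJ)\qquad\text{whenever }SJ\in U,\ \mu\in G(J).$$

**Theorem 1** (Nonconvergence under a prescribed law)**.** *Suppose that $\kappa(q)\ge2$, or that $\kappa(q)=1$ and $n\ge4$. For every $\alpha$ close enough to $1$ there are an MDP on the $n$ states, a nonempty open set $\mathcal O$, and for each $B<\infty$ a constant $c>0$, with the following property. Take any $\delta\in(0,1)$, any $J_0\in\mathcal O$, any admissible return with $|R_t|\le B$, and any schedule with*

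$$\sum_t\gamma_t^2\le c\,\delta.\tag{3}$$

*(a) If $\kappa(q)\ge2$, the MDP has two actions, and under every tie-breaking rule the recursion (1) fails to converge with probability at least $1-\delta$.*

*(b) If $\kappa(q)=1$, let the schedule be nonincreasing, let ties go to the lowest-numbered action, and let $\varepsilon_t$ be fresh independent fair signs. There are amplitudes $A_t\in[0,1/c]$, determined by $\mathcal F_t$ and $I_t$, such that (1) with the admissible return $R_t+A_t\varepsilon_t$ fails to converge with probability at least $1-\delta$.*

Both parts cover $\gamma_t=(t+N)^{-\beta}$ for $\beta\in(1/2,1]$ and all large $N$. Proposition 1 and Theorem 1 together give the converse announced above.

**Corollary 1.** *On $n\ge4$ states, a sampling law is safe if and only if it is uniform.*

The next result explains why part (b) needs a different method.

**Proposition 3** (No attracting cycle with one exceptional state)**.** *If $\kappa(q)\le1$, then for every MDP and every initial value, some solution of (2) converges to $J^*$. In particular, (2) has no stable cycle.*

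### 3.1 MECHANISMS

With three distinct rates, the middle-rate state compares its own estimate with an average of a slower and a faster estimate. After a policy change, the fast state first reinforces the decision and the slow state later reverses it.

With two rates, each used twice, we form two slow–fast pairs. A switch in either pair drives the other toward its next switch.

With one exceptional state, we confine the iterates near a line on which all actions tie. At distances comparable to the stepsize, bounded noise influences how much time is spent under each policy. The policies are arranged so that these proportions can move the iterates in either direction along the line.

### 3.2 FROM A LIMITING CYCLE TO STOCHASTIC NONCONVERGENCE

The following lemma is a form of the standard attractor argument for perturbed inclusions (Benaïm et al., 2005; Faure & Roth, 2010).

**Lemma 1.** *Let $C$ be a stable cycle of $F$ and let $U$ be its open $1$-neighborhood. There are $r,\eta>0$ with the following property. Suppose that $\operatorname{dist}(x_0,C)\le r$ and*

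$$x_{t+1}=x_t+\gamma_t(v_t+M_{t+1}),\qquad v_t\in F^\eta(x_t)\ \text{ whenever }x_t\in U.$$

*If $\gamma_t\le\eta$, $\sum\gamma_t=\infty$ and $\sup_m|\sum_{t<m}\gamma_tM_{t+1}|\le\eta$, then $x_t$ does not converge.*

*Proof.* Let $\Delta=\operatorname{diam}C$. Stability and uniqueness give $r<\min(1/2,\Delta/4)$ and $\bar t$ such that every solution starting within $r$ of $C$

- stays within $1/2$ of $C$;
- sweeps a set of diameter at least $\Delta/2$ during $[0,\bar t]$;
- lies within $r/2$ of $C$ during $[\bar t,\bar t+1]$.

Interpolate the sequence linearly, giving step $t$ duration $\gamma_t$. We claim that for small $\eta$, each stretch of duration $\bar t+1$ that begins at an iterate within $r$ of $C$ stays within $r/2$ of such a solution.

Otherwise, take counterexamples with $\eta\to0$, stopped on leaving $U$. Subtract their noise sums, which are at most $2\eta$. The resulting paths are equi-Lipschitz, so a subsequence converges uniformly. The limit is a solution because $F$ has closed graph and convex values. It stays away from $\partial U$, so the stopping is eventually inactive. This is a contradiction.

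By induction, there are infinitely many successive stretches that start within $r$ of $C$ and have diameter at least $\Delta/2-r>\Delta/4$. ∎

*Proof of Theorem 1(a).* Take $F$ from Proposition 2, then $U,r,\eta$ from Lemma 1, and then the MDP and $S$. Let $\mathcal O=\{J:\operatorname{dist}(SJ,C)<r\}$. Each update is a convex combination of a coordinate and a bounded return. Hence the martingale differences $M_{t+1}$ in the recursion for $x_t=SJ_t$ are bounded by a constant $B'$. Doob's inequality gives

$$\mathbb P\Big(\sup_m\Big|\sum_{t<m}\gamma_tM_{t+1}\Big|>\eta\Big)\le (B'/\eta)^2\sum_t\gamma_t^2 .$$

With $c=\eta^2/\max(1,B')^2$, condition (3) bounds this by $\delta$ and also gives $\gamma_t\le\eta$. Apply Lemma 1. ∎

## 4 RELATED WORK

The closest results are those of Anonymous (2027) and Chen (2026). The former treats three certified laws on three states and neighborhoods of unspecified size. A revision of the latter gives one three-state MDP that cycles along a curve of laws approaching uniformity, each with three distinct probabilities. For that example it also proves cycling with positive probability from every initial vector.

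Appendix A.1 follows Chen's design, in which the middle-rate state decides using an average of the outer states. We adapt the averaging weight to an arbitrary triple of rates. The constructions for laws with two values, and the obstruction in Proposition 3, are new to our knowledge.

Frequency normalization restores convergence for every positive law (Liu, 2021). Oliviers & Vinnicombe study action-value recursions. They prove convergence when the actions within each state are updated uniformly (2026a), and give counterexamples with policy-dependent sampling (2026b).

The return-map analysis of relay oscillations is classical (Åström, 1995). Appendix B uses the interpretation of regularized policy iteration as Newton's method (Li et al., 2023). Jeffrey et al. (2016) study how perturbations, including noise, select the sliding motion where switching surfaces intersect. Appendix C exploits this kind of sensitivity. Its confinement step borrows the rank-based drift of Atlas models (Banner et al., 2005) and the homogeneous Lyapunov functions used for random walks in cones (Fayolle et al., 1995).

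## 5 LIMITATIONS AND CONCLUSION

On four or more states, uniform sampling is necessary and sufficient for (1) to converge on all MDPs with all admissible returns. With at least two exceptional states, the failure occurs for ordinary rollouts.

Theorem 1(b) uses many actions and a perturbation that depends on the iterates and the stepsize. We do not know whether unperturbed rollouts can fail when $\kappa(q)=1$. We also do not decide whether laws with $\kappa(q)=1$ on two or three states are safe. The required discount factor depends on $q$, and we have not computed it or the constant in (3).

## REFERENCES

Anonymous. Nonuniform Monte Carlo optimistic policy iteration can cycle. ICLR submission, 2027.

K. J. Åström. Oscillations in systems with relay feedback. In *Adaptive Control, Filtering, and Signal Processing*. Springer, 1995.

A. D. Banner, R. Fernholz, and I. Karatzas. Atlas models of equity markets. *Annals of Applied Probability*, 15(4), 2005.

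M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1), 2005.

Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

M. Faure and G. Roth. Stochastic approximations of set-valued dynamical systems: convergence with positive probability to an attractor. *Mathematics of Operations Research*, 35(3), 2010.

G. Fayolle, V. A. Malyshev, and M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

M. R. Jeffrey, G. Kafanas, and D. J. W. Simpson. Jitter in dynamical systems with intersecting discontinuity surfaces. arXiv:1610.03976, 2016.

Z. Li et al. Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.

J. Liu. On the convergence of reinforcement learning with Monte Carlo exploring starts. *Automatica*, 129, 2021.

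O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026a.

O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026b.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3, 2002.

**Appendix roadmap.** Appendices A, B and C prove Proposition 2, Proposition 3 and Theorem 1(b), respectively. Auxiliary notation is local to each construction.

## A THE LIMITING CYCLES

If $\kappa(q)\ge2$, then $q$ takes at least three values, or it takes two values at least twice each. We treat these cases in turn.

Both use the usual return-map criterion. A crossing of a switching hyperplane is *one-way* if all velocities in $F$ at that point have normal components of the same strict sign. A periodic orbit made of finitely many arcs of affine flows is a stable cycle if its crossings are one-way and the derivative of its return map has spectral radius below one.

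Let $H(s)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $s<0$, $s=0$ or $s>0$.

### A.1 THREE DISTINCT RATES

Let $q_1<q_2<q_3$. States 1 and 3 move to state 2 at no cost. At state 2, action 0 is free and moves to states 1 and 3 with probabilities $p$ and $1-p$. Action 1 costs $1-\alpha$ and stays at state 2.

The two policy values are $0$ and $(\alpha,1,\alpha)$. With $\nu=(p,-1,1-p)$, action 1 is greedy exactly when $\nu\cdot J\ge(1-\alpha)/\alpha$. As $\alpha\to1$, the approximation in Proposition 2 therefore holds with $S=I$ and

$$F(x)=D\big(H(\nu\cdot x)\mathbf 1-x\big).$$

**The orbit.** For $t_*>0$ put $E_i=e^{-q_it_*}$ and

$$(c_1,c_2,c_3)=(E_2-E_3,\ E_3-E_1,\ E_1-E_2).$$

These numbers have signs $(+,-,+)$ and satisfy $\sum c_i=\sum c_iE_i=0$. We can thus choose $p\in(0,1)$ so that $\nu$ is a positive multiple of $((1+E_i)c_i)_i$.

The arc $x_i(t)=1-e^{-q_it}/(1+E_i)$ follows the flow with target $\mathbf 1$ and satisfies $x(t_*)=\mathbf 1-x(0)$. Along it, $\nu\cdot x(t)$ is a positive multiple of $d(t)=-\sum c_ie^{-q_it}$.

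A sum of three exponentials has at most two real zeros, counted with multiplicity. Here the zeros are $0$ and $t_*$, and $d$ is negative for large $t$. Hence $d>0$ on $(0,t_*)$ and $d'(0)>0>d'(t_*)$. The symmetry $x\mapsto\mathbf 1-x$ completes the arc to a periodic orbit with one-way crossings.

**Stability.** Put $f=\dot x(t_*)$, so that $f_i=q_iE_i/(1+E_i)$. The derivative of the half-return map, composed with the symmetry, is the restriction to $\nu^\perp$ of

$$-\Big(I-\frac{f\nu^\top}{\nu\cdot f}\Big)\operatorname{diag}(E).$$

Conjugation by $\operatorname{diag}(f)$ turns this matrix into $-(I-\mathbf 1w^\top)\operatorname{diag}(E)$, where $w_i=c_iq_iE_i/\sum_jc_jq_jE_j$. As $t_*\to\infty$,

$$(c_iq_iE_i)_i/(E_1E_2)\to(q_1,-q_2,0).$$

So $w$ stays bounded and the conjugated matrix tends to zero. Any sufficiently large $t_*$ gives a stable cycle.

### A.2 TWO RATES, EACH USED TWICE

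Let $q_1=q_3=a<b=q_2=q_4$. We choose $m>0$ first, then a large $L>1$, and finally a small $\epsilon>0$. Put $K=L(1+m^2)-m>0$ and $\alpha=1-\epsilon^2$.

| state | action | cost | transition |
|---|---|---|---|
| 1 | 0 | $0$ | to 3 and to 4 with probability $\epsilon$ each, otherwise stay |
| 1 | 1 | $\epsilon^2(K+1)$ | to 2 with probability $\epsilon-mL\epsilon^2$, otherwise stay |
| 2 | 0 | $0$ | to 1 and to 2 with probability $1/2$ each |
| 2 | 1 | $\epsilon m$ | to 1 |
| 3 | 0 | $0$ | to 2 |
| 3 | 1 | $\epsilon(K+m)$ | to 1 |
| 4 | 0 | $0$ | to 1 |
| 4 | 1 | $\epsilon K$ | to 2 |

**The limit.** Use the coordinates

$$x=SJ=\big(J_1,\ J_2,\ (J_3-J_1)/\epsilon,\ (J_4-J_2)/\epsilon\big).$$

The matrix $S$ commutes with $D$, so the mean field is $D(SJ^\mu-x)$. The expected cost of reaching state 1 from state $i$ is $\epsilon\zeta_i$, where

$$\zeta_2=m\mu_2,\qquad\zeta_3=(K+m)\mu_3+(1-\mu_3)\zeta_2,\qquad\zeta_4=\mu_4(K+\zeta_2).$$

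Here $\mu_i$ is the action at state $i$. The hitting time has mean at most three, so

$$J^\mu_i-J^\mu_1=\epsilon\zeta_i+O\big(\epsilon^2(1+|J^\mu_1|)\big).$$

Substitute this into $\epsilon^2J_1^\mu=g(1,\mu_1)+\alpha\sum_iP_\mu(1,i)(J^\mu_i-J^\mu_1)$. As $\epsilon\to0$ we obtain

$$SJ^\mu\to(\rho,\rho,\zeta_3,\zeta_4-\zeta_2),\qquad
\rho=\begin{cases}\zeta_3+\zeta_4,&\mu_1=0,\\K+1+\zeta_2,&\mu_1=1.\end{cases}\tag{4}$$

Put $w=x_2-x_1$ and $d=mw+(x_3+x_4-K)/L$. Action 1 is greedy at states $1,2,3,4$, respectively, exactly when

$$\alpha(Ld+K)\ge K+1,\qquad\alpha w\ge2\epsilon m,\qquad\alpha w\ge\epsilon(K+m),\qquad\alpha w\le-\epsilon K.$$

Let $F(x)$ be the convex hull of the fields with the limiting targets (4), over the policies satisfying

$$\mu_1\in H(d-1/L),\quad\mu_2,\mu_3\in H(w),\quad\mu_4\in H(-w),\quad\mu_4\max(\mu_2,\mu_3)=0.\tag{5}$$

On a bounded set, a policy greedy at $x$ satisfies (5) at some point within $O(\epsilon)$ of $x$. This proves the approximation in Proposition 2. It remains to find a stable cycle of $F$.

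**Two coupled pairs.** Off the switching hyperplanes, put $\chi=1_{\{w>0\}}$ and $\omega=1_{\{d>1/L\}}$. Then $\rho=K+m\chi+\omega$, and the targets of $x_3$ and $x_4$ are $(K+m)\chi$ and $K-(K+m)\chi$. Define

$$x_1'=mx_1-x_3/L,\qquad x_2'=mx_2+(x_4-K)/L.$$

The system consists of two pairs, each relaxing at rates $(a,b)$ toward a common target:

- $(x_1,x_2)$ has target $K+m\chi+\omega$ and output $w=x_2-x_1$;
- $(x_1',x_2')$ has target $mK+m\omega-\chi$ and output $d=x_2'-x_1'$.

After a translation, $L$ enters only through the threshold $1/L$. For now replace that threshold by zero.

Put $\sigma=a+b$, $\theta=b-a$ and $\phi(t)=e^{-at}-e^{-bt}$. Between switches, each output is a combination of these two exponentials. A unit jump in a target adds a copy of $\phi$, started at that time, to the output.

Consider the crossing order $w\uparrow,\ d\downarrow,\ w\downarrow,\ d\uparrow$, with successive intervals $t_0,t_1,\dots$. Each crossing adds $m\theta$ to the speed of the crossing output and pushes the other output toward zero. The output that crosses at the start of interval $k$ has absolute value $v_k\phi(t)$ for $t\le t_k$, and then $v_k\phi(t)-\phi(t-t_k)$ until it vanishes at $t_k+t_{k+1}$. Therefore

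$$v_k=\phi(t_{k+1})/\phi(t_k+t_{k+1}).$$

Its incoming speed follows from the identity $\phi'(t)\phi(s+t)-\phi(t)\phi'(s+t)=\theta e^{-\sigma t}\phi(s)$. Adding $m\theta$ gives the outgoing speed $\theta v_{k+2}$, that is,

$$\frac{\phi(t_{k+3})}{\phi(t_{k+2}+t_{k+3})}=m+e^{-\sigma t_{k+1}}\frac{\phi(t_k)}{\phi(t_k+t_{k+1})}.\tag{6}$$

Given $t_*>0$, set $E=e^{-\sigma t_*}$ and $m=(1-E)\phi(t_*)/\phi(2t_*)$. Then $t_k\equiv t_*$ solves (6) and defines a periodic orbit. There are no additional crossings, since a nonzero combination of two exponentials has at most one zero.

**Stability.** The next three intervals depend smoothly on the state at a crossing. Conversely, they determine $v_0$ and $v_1$, and running the second output backward for time $t_0$ recovers that state smoothly. They are thus local coordinates on the return section. In these coordinates the return map is four steps of (6).

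We have $\phi'/\phi=-\sigma/2+(\theta/2)\coth(\theta t/2)$. Put $C_*=\cosh\theta t_*$ and $S_*=(\sigma/\theta)\sinh\theta t_*$. The linearization of (6) has characteristic polynomial

$$p(\lambda)=\lambda^3-(C_*-S_*)\lambda^2+E(C_*+S_*)\lambda-E.$$

By the Schur–Cohn criterion, a real cubic $p=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$ has all roots in the open unit disc if $p(1)>0>p(-1)$ and $|a_1-a_0a_2|<1-a_0^2$. For small $t_*$ these conditions hold:

- $p(1)=(1+E)S_*-(1-E)(C_*-1)>0$, because $S_*>C_*-1$.
- $p(-1)\to-4$ as $t_*\to0$.
- The last condition reads $2ES_*<1-E^2$, or $\sinh(\theta t_*)/\theta<\sinh(\sigma t_*)/\sigma$. It holds because $\theta<\sigma$.

Fix such a $t_*$. By the implicit function theorem, the orbit, its transversal crossings and the spectral bound persist at threshold $1/L$ for large $L$.

Finally, (5) permits additional policies at $w=0$, and we must check that they cross in the same direction. The velocity $\dot w$ is increasing in $\rho$. At the upward crossing $\mu_1=1$, so every permitted policy has $\rho\ge K+1$, which is the incoming value. At the downward crossing $\mu_1=0$, and the last condition in (5) gives $\rho\le K+m$, again the incoming value. All crossings are therefore one-way. ∎

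## B MEAN DYNAMICS WITH ONE EXCEPTIONAL STATE

*Proof of Proposition 3.* Let $q=(a,\dots,a,b)$. For $\tau\in(0,1]$ define the smooth, componentwise concave operator

$$(T^\tau J)_i=-\tau\log\sum_ke^{-Q_i(k;J)/\tau}.$$

Its Jacobian is $\alpha P$, where $P=P(J)$ is the transition matrix of the softmin policy. Put $X=T^\tau J-J$ and $u=(I-\alpha P)^{-1}X$. From the given initial value, solve

$$\dot J=Du=au+(b-a)u_ne_n.$$

The vector $J+u$ is within $O(\tau)$ of the value of the softmin policy. The solutions are therefore bounded uniformly in time and in $\tau$.

Differentiating $(I-\alpha P)u=X$ gives

$$\dot u=-\dot J+(I-\alpha P)^{-1}\nabla^2T^\tau[u,\dot J].$$

The inverse is entrywise nonnegative, and $\nabla^2T^\tau[u,u]\le0$. All remaining terms in the last coordinate contain the factor $u_n$. Hence $\dot u_n\le c(t)u_n$ for a continuous function $c$, and once $u_n$ is nonpositive it remains so. Thus $J_n$ changes direction at most once, and $\int_0^\infty|\dot J_n|\,dt$ is bounded uniformly in $\tau$. Since

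$$\dot X=-aX-(1-a/b)\,\dot J_n\,(I-\alpha P)e_n,$$

variation of constants bounds $\int_0^\infty|X|\,dt$ uniformly in $\tau$.

Along a sequence $\tau\to0$, these equi-Lipschitz paths converge locally uniformly. To identify the limit, note that the value of a randomized policy lies in the convex hull of the values of the deterministic policies in its support. Indeed, changing the action law at a single state moves the value along a line, and the extremes occur at deterministic actions. Apply this one state at a time. The softmin weights of nongreedy actions vanish in the limit, so the limit path solves (2).

By Fatou's lemma, $\int_0^\infty|TJ-J|\,dt<\infty$ along that path. The integrand is Lipschitz, so it tends to zero and $J\to J^*$. ∎

## C NOISE-DRIVEN FAILURE WITH ONE EXCEPTIONAL STATE

Let $q_1=q_2=q_3=a$ and $q_4=b\ne a$, and put $\sigma=\operatorname{sgn}(a-b)$. For $J\in\mathbb R^4$ let $\bar J=(J_1+J_2+J_3)/3$ and

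$$z(J)=(J_i-\bar J)_{i\le3},\qquad y(J)=J_4-\bar J,\qquad\xi(J)=J_4/b-\bar J/a.$$

Then $x=(z,y)$ represents $J$ modulo constants. Because $a\ne b$, the pair $(x,\xi)$ is a linear coordinate system. We will keep $x_t$ small and make $\xi_t$ oscillate.

### C.1 THE MDP

Costs depend only on the state and are given by

$$g=\sigma\big(r-e_4+\tfrac14\mathbf 1\big),\qquad r=\tfrac1{10}(2+\sigma,\ 2,\ 2-\sigma,\ 2).$$

An action is a pair $(p,m)$. It moves to state 4 with probability $m$ and otherwise draws from the law $p$ on $\{1,2,3\}$. Greedy actions minimize

$$(1-m)(p\cdot z-y).\tag{7}$$

The selected policy is therefore independent of $\alpha$ and constant along rays in $x$.

We choose a small $\beta\in(0,1/3)$, then a polygon with short sides, and then a small $\nu\in(0,0.09)$. The polygon is inscribed in the strictly convex curve $p_1p_2p_3=\beta^3/64$ in the probability simplex. Its interior contains every $p$ with $\min_ip_i\ge\beta/3$. Its vertex set $\mathcal N$ includes the point $p^0$ of the curve with smallest first coordinate. Note that $p^0\to(0,\frac12,\frac12)$ as $\beta\to0$.

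For $p\in\mathcal N$ put

$$\chi(p)=\tfrac1{100}\big(p_1-|p|^2,\ p_2-|p|^2,\ p_3-|p|^2,\ 0\big).$$

For each such $p$, state $i$ has a *low* action $(p,\ r_i-\sigma\chi_i(p))$ and a *high* action $(p,\ r_i-\sigma\chi_i(p)+\frac12)$. It also has *steering* actions $((1-\beta)d+\frac\beta3\mathbf 1,\ \nu k)$ for the following pairs, where $\bar d=(e_1+e_2)/2$.

| state | pairs $(d,k)$ |
|---|---|
| 1 | $(e_3,\frac12),\ (e_1,0)$ |
| 2 | $(e_2,0)$ |
| 3 | $(e_3,\frac13),\ (e_1,0)$ |
| 4 | $(e_3,\frac58),\ (\bar d,\frac18),\ (e_1,0)$ |

The high actions are numbered last.

Every row gives positive mass to state 1, so every policy is unichain. The standard expansion in gain and bias (Puterman, 1994, Section 8.2) reads

$$J^\mu=\frac{\sigma\rho^\mu}{1-\alpha}\mathbf 1+\lambda^\mu+O(1-\alpha),\qquad g+P_\mu\lambda^\mu=\lambda^\mu+\sigma\rho^\mu\mathbf 1.\tag{8}$$

The second equation determines $\rho^\mu$, and $\lambda^\mu$ modulo constants, continuously in $P_\mu$. The stationary probability of state 4 equals the stationary mean of $m$. Hence $\rho^\mu$ is the stationary mean of $r_i+\frac14-m_i$.

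Let $h(z)=\min_{p\in\mathcal N}p\cdot z$ and $\Sigma=\{y=h(z)\}$. We need three facts.

**Fact 1.** *The selected policy has $\rho\in[\frac15,1]$ if $y\ge h(z)$, and $\rho\le-\frac15$ if $y<h(z)$.*

If $y\ge h(z)$, the minimum of (7) is nonpositive. A greedy high action is then matched or beaten by its low partner, so no high action is selected. If $y<h(z)$, every action has $p\cdot z-y\ge h(z)-y>0$. High actions have $1-m\le0.41$ and all others have $1-m\ge0.69$, so only high actions are selected. In both cases the formula for $\rho$ gives the bound.

**Fact 2.** *If $(z,y)\in\Sigma$ and $|z|=1$, every policy selected near $(z,y)$ has $z\cdot z(\lambda)\le-1/800$.*

Suppose first that all states use the same $p$, and that the actions are all low or all high. Since $\sum_{i\le3}p_i\chi_i(p)=0$, substitution in (8) gives

$$\rho=\tfrac14\ \text{(low)},\qquad\rho=-\tfrac14\ \text{(high)},\qquad\lambda=\chi(p)-\sigma e_4\ \text{ modulo constants}.\tag{9}$$

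If $p$ minimizes $p\cdot z$, then $z\cdot z(\lambda)=h(z)/100\le-1/400$, because $h(z)\le(1-\beta)\min_iz_i\le-1/4$.

A general policy selected near $(z,y)$ uses only minimizers of $p\cdot z$, and hence no steering action. By the proof of Fact 1, its actions are all low or all high. Its four vectors $p$ lie on one side of the polygon. The claim follows by continuity when the sides are short enough.

Let $\mu^0$ and $\mu^-$ be the all-low and all-high policies with $p=p^0$. By (9) they have the same bias $\lambda^0$ modulo constants. Put $z_0=z(e_1)$. Since $p^0$ is the unique minimizer of $p\cdot z_0$, these are the only policies selected near $(z_0,h(z_0))$. For any selected policy define

$$v^\mu=\lambda^\mu/\rho^\mu+4\lambda^0.$$

Modulo constants, $v^{\mu^0}=8\lambda^0$ and $v^{\mu^-}=0$.

**Fact 3.** *There are heights $y_0,\dots,y_5>h(z_0)$, policies $\mu^j$ uniquely greedy at $(z_0,y_j)$, and $c_0>0$, such that the vectors $v^j=v^{\mu^j}$ satisfy*

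$$\min_j\pi\cdot v^j\le-4c_0|\pi|\qquad\text{for all }\pi\in\mathbb R^4\text{ with }\pi\cdot\mathbf 1=0.\tag{10}$$

Take $y_0$ slightly above $h(z_0)$. For $j=1,\dots,5$, use the point $J=e_1+(1-\beta)(j-\frac12)\nu^{-1}e_4$. As $\nu\to0$, the expected next value under a low or high action tends to infinity. Under a steering action it tends to

$$\beta/3+(1-\beta)\big(d_1+k(j-\tfrac12)\big).$$

For small $\nu$ the unique greedy choices are those in the middle column below.

| $j$ | $d$ at states $1,2,3,4$ | $w^j$ |
|---|---|---|
| 1 | $e_3,e_2,e_3,e_3$ | $(-1,0,-1,-1)$ |
| 2 | $e_3,e_2,e_3,\bar d$ | $(-1,0,-1,-\frac12)$ |
| 3 | $e_1,e_2,e_3,\bar d$ | $(1,0,-1,\frac12)$ |
| 4 | $e_1,e_2,e_1,\bar d$ | $(1,0,1,\frac12)$ |
| 5 | $e_1,e_2,e_1,e_1$ | $(1,0,1,1)$ |

Let $N_j$ be the $4\times4$ transition matrix with these rows $d$. At $\nu=0$, the bias of $\mu^j$ is $(I-(1-\beta)N_j)^{-1}g$ modulo constants. Multiplied by $\beta$, this vector tends as $\beta\to0$ to the expected cost at the absorbing state reached under $N_j$. Since $g_1-g_2=g_2-g_3=1/10$, the limit is $w^j/10$ modulo constants.

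Suppose that, at $\nu=0$ and along a sequence $\beta\to0$, there were unit vectors $\pi\perp\mathbf 1$ with $\pi\cdot v^j\ge0$ for all $j$. A limit point $\pi$ has $\pi\cdot w^j\ge0$ for $j=1,\dots,5$. As $w^5=-w^1$ and $w^4=-w^2$, it is orthogonal to $w^1$, $w^2$ and $\mathbf 1$. Thus $\pi=s(e_1-e_3)$, and $j=3$ gives $s>0$. But $\lambda^0_1-\lambda^0_3\to-1/200$, so $j=0$ gives $s\le0$, a contradiction.

By compactness, (10) holds at $\nu=0$ for some small $\beta$. By continuity it holds, with a smaller $c_0$, for small $\nu>0$. All costs and transitions are now fixed.

### C.2 THE POTENTIAL

Put $K=|a-b|/(1-\alpha)$ and $\Omega=\{J:|x|\le1/K,\ |\xi|\le2\}$. By (8), the mean field on $\Omega$ has components

$$f_z=a\,z(\lambda^\mu)+O(1/K),\qquad f_y=-K\rho^\mu+O(1),\qquad f_\xi=y(\lambda^\mu)+O(1/K).\tag{11}$$

Write $f=(f_z,f_y)$. When a function is differentiated at a point $x$ below, $(f,f_\xi)$ denotes any vector of the form (11) for the policy selected at $x$. All constants in this subsection are chosen before $K$.

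**Outer function.** Define

$$\psi=\sum_{p\in\mathcal N}(y-p\cdot z)_+^2\quad\text{if }y\ge h(z),\qquad
\psi=\Big(\sum_{p\in\mathcal N}(p\cdot z-y)^{-2}\Big)^{-1}\quad\text{if }y<h(z).$$

On both sides $\psi=O((y-h(z))^2)$ and $|\nabla\psi|=O(\sqrt\psi)$. So $\psi$ is $C^1$ and vanishes with its gradient on $\Sigma$. Off $\Sigma$, the derivative $\partial_y\psi$ has the strict sign of $y-h(z)$.

Let $W_\infty=A_0(|z|^2+\psi)^{1/2}$. This function is positively homogeneous of degree one, and it is positive and $C^1$ away from the origin. By Fact 1, for large $K$,

$$\nabla W_\infty\cdot f\le a\nabla_zW_\infty\cdot z(\lambda^\mu)-\tfrac K6|\partial_yW_\infty|+O(1/K).$$

On the unit sphere near $\Sigma$, Fact 2 bounds the first term by a fixed negative multiple of $A_0$. On the rest of the sphere, $|\partial_yW_\infty|$ is bounded below. We can therefore fix $A_0$ so that, for all large $K$,

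$$\nabla W_\infty\cdot f\le-1-|f_\xi|\qquad(x\ne0).\tag{12}$$

**Inner functions.** Choose $\tau\in(0,1)$, a height $y_-$, and a closed disc $Z$ centered at $z_0$ with $0\notin Z$, so that for all $z\in Z$:

- $h(z)\ge y_-+2\tau$, and $\mu^-$ is selected for $y_-\le y<h(z)$;
- $\mu^j$ is selected for $|y-y_j|\le\tau$.

Let $C_0=1+\max_\mu|v^\mu|$, with the maximum over selected policies. Choose $C^2$ functions $\varphi_0,\dots,\varphi_5$ of $y$ such that:

- $\varphi_j'=-C_0$ for $y\le y_-$, and $\varphi_j'=C_0$ for $y\ge y_j+\tau$;
- $\varphi_j'\le-c_0$ for $y\le y_j$, and $\varphi_j'\ge-2c_0$ for $y\ge y_j-\tau$;
- $\varphi_j''<0$ on $(y_-+\tau,\ y_j)$.

For example, let $\varphi_j'$ rise from $-C_0$ to $-c_0$, fall to $-2c_0$, and then rise to $C_0$.

Fix a sign $\omega=\pm1$, the desired direction of $\xi$. Put

$$x^0=x(e_1)=(z_0,-\tfrac13),\qquad Y=1+|y_-|+\max_j|y_j|,$$

$$\Phi(z)=A_1|z-z_0|^2-W_\infty(-x^0)-2.$$

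Since $W_\infty$ grows linearly, we can take $A_1$ so large that

$$\Phi(z)+(|y|-Y)_+^2\ge W_\infty(z,y)+1\qquad\text{for }z\notin Z.\tag{13}$$

Define $\pi=\pi(z)\in\mathbb R^4$ by requiring that $\pi\cdot\lambda=a\nabla\Phi(z)\cdot z(\lambda)-\omega\,y(\lambda)$ for all $\lambda$. Then $\pi\cdot\mathbf 1=0$ and $|\pi|\ge|\pi_4|=1$. Set

$$W_j=\Phi(z)+(|y|-Y)_+^2+\frac1K\Big(-4(\pi\cdot\lambda^0)\,y+|\pi|\varphi_j(y)+\Gamma\,\pi\cdot v^j\Big),$$

$$W=\min(W_\infty,W_0,\dots,W_5).$$

The differences $\varphi_j-\varphi_{j'}$ are bounded. By (10), we can fix $\Gamma$ so large that

$$W(x)=W_j(x)\quad\Longrightarrow\quad\pi\cdot v^j\le-3c_0|\pi|.\tag{14}$$

The bracket in $W_j$ is $O((1+|z|)(1+|y|))$. For large $K$, the sets $\{W_j\le W_\infty\}$ therefore lie in one compact set independent of $K$, and by (13) they lie over $Z$. Consequently $W-W_\infty$ is Lipschitz with compact support, and

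$$W(0)=0,\qquad W(x^0)+W(-x^0)\le-1.\tag{15}$$

Suppose that $W(x)=W_j(x)$. By Fact 1, the term $(|y|-Y)_+^2$ has nonpositive drift for large $K$. Equation (11) then gives

$$\nabla W_j\cdot f-\omega f_\xi\le\rho^\mu\big(\pi\cdot v^\mu-|\pi|\varphi_j'(y)\big)+O(1/K).$$

The main term is at most $-\min(1,c_0)/5$ in each of the following regions.

| region | reason |
|---|---|
| $y\le y_-$ | $\rho\le-\frac15$ and $\varphi_j'=-C_0$ |
| $y_-<y<h(z)$ | $\rho=-\frac14$, $\pi\cdot v^\mu=0$ and $\varphi_j'\le-c_0$ |
| $y_j-\tau\le y\le y_j+\tau$ | $\mu=\mu^j$, (14) and $\varphi_j'\ge-2c_0$ |
| $y>y_j+\tau$ | $\rho\ge\frac15$ and $\varphi_j'=C_0$ |

Put $c_1=\min(1,c_0)/20$. For all large $K$ we conclude that, wherever $W=W_j$,

$$\nabla W_j\cdot f-\omega f_\xi\le-2c_1\qquad\text{unless }\ h(z)\le y\le y_j-\tau.\tag{16}$$

In the excluded strip, $[y-\tau,y+\tau]\subset[y_-+\tau,y_j]$. Strict concavity of $\varphi_j$ and compactness give a constant $c_2>0$ such that, in this strip,

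$$W_j(z,y+\tau)+W_j(z,y-\tau)-2W_j(z,y)\le-c_2/K.\tag{17}$$

Now fix any $\alpha$ for which $K$ is large enough for both signs $\omega$.

### C.3 THE PERTURBATION

From here on, constants may depend on $K$ and $B$. Let $J_t\in\Omega$. An unperturbed step changes $x_t$ by $\gamma_t$ times a bounded vector with conditional mean $f$.

The gradient of $W_\infty$ is continuous away from the origin and homogeneous of degree zero. Hence (12) gives a constant $r_0$ such that an unperturbed step from $|x_t|>r_0\gamma_t$ satisfies

$$\mathbb E[W_\infty(x_{t+1})-W_\infty(x_t)\mid\mathcal F_t]\le-\gamma_t\big(\tfrac12+|f_\xi|\big).\tag{18}$$

For a large constant $\Lambda$, put $L_t=\Lambda\gamma_t$ and $\hat x=x_t/L_t$. The policy selected at $\hat x$ is $\mu_t$. Define

$$\Delta_t=L_t\big(W(x_{t+1}/L_t)-W(x_t/L_t)\big)-\omega(\xi_{t+1}-\xi_t).$$

Use the first applicable case below, with $A_t=0$ unless stated otherwise. The perturbation is centered, so it does not affect the mean increment of $\xi$. The $O(1)$ terms do not depend on $\Lambda$.

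1. If $|x_t|\le r_0\gamma_t$, set $A_t=\Lambda$ when $I_t=1$. This displaces $\hat x$ by $\pm x^0$. By (15) and the Lipschitz property, $\mathbb E[\Delta_t\mid\mathcal F_t]\le\gamma_t(-a\Lambda/2+O(1))$.
2. If $W(\hat x)=W_\infty(\hat x)$, then $W\le W_\infty$ and (18) give $\mathbb E[\Delta_t\mid\mathcal F_t]\le-\gamma_t/2$.
3. If $W(\hat x)=W_j(\hat x)$ for some $j$ and $\hat x$ lies in the corresponding strip of (16), set $A_t=\tau\Lambda$ when $I_t=4$. This displaces the $y$-coordinate of $\hat x$ by $\pm\tau$. By $W\le W_j$ and (17), $\mathbb E[\Delta_t\mid\mathcal F_t]\le\gamma_t(-bc_2\Lambda/(2K)+O(1))$.
4. Otherwise (16) applies to some $j$ with $W(\hat x)=W_j(\hat x)$. The step in $\hat x$ is $O(1/\Lambda)$, and $\nabla W_j$ is uniformly continuous on compact sets. Thus $\mathbb E[\Delta_t\mid\mathcal F_t]\le\gamma_t(-2c_1+o(1))$, uniformly as $\Lambda\to\infty$.

Fix $\Lambda$ so large that, in every case and for both signs,

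$$\mathbb E[\Delta_t\mid\mathcal F_t]\le-c_1\gamma_t.\tag{19}$$

Run the rule in phases. Use $\omega=1$ until $\xi_t\ge1$, then $\omega=-1$ until $\xi_t\le-1$, and repeat. If the process ever leaves $\Omega$, set $A_t=0$ from then on. Always $0\le A_t\le\Lambda$.

### C.4 PROOF OF THEOREM 1(b)

Choose $\epsilon\in(0,1/20)$ so that $W_\infty(x)\le4\epsilon$ implies $|x|<1/K$. Let

$$\mathcal O=\{J:W_\infty(x)<\epsilon,\ |\xi|<1\}.$$

This set does not depend on $B$.

Form two martingales by centering and summing the increments $\Delta_t$ and $W_\infty(x_{t+1})-W_\infty(x_t)$. Stop both at the first exit from $\Omega$. Their increments are $O(\gamma_t)$. If $c$ in (3) is small enough, Doob's inequality shows that both stay in $[-\epsilon,\epsilon]$ with probability at least $1-\delta$. Decreasing $c$ also gives $\Lambda\le1/c$ and makes $\gamma_0\le\sqrt c$ as small as needed. We work on this event, up to and including a possible exit time.

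There is a constant $C$ such that case 2 applies whenever $|x_t|>C\gamma_t$. Sum the increments of $W_\infty$ after the last time this inequality failed, or from time zero if it never did. By (18),

$$W_\infty(x_t)\le\epsilon+O(\gamma_0)+2\epsilon\le4\epsilon.\tag{20}$$

Since $W-W_\infty$ is Lipschitz with compact support, uniformly in $x$ we have

$$LW(x/L)=W_\infty(x)+O(L),\qquad|LW(x/L)-L'W(x/L')|=O(|L-L'|).$$

The schedule is nonincreasing, so the errors from changing $L_t$ add up to $O(\gamma_0)$. Sum $\Delta_k$ within a phase that begins at time $s$. By (19) and (20),

$$\omega(\xi_t-\xi_s)\ge c_1\sum_{k=s}^{t-1}\gamma_k-6\epsilon-O(\gamma_0)\ge c_1\sum_{k=s}^{t-1}\gamma_k-\tfrac12.\tag{21}$$

A phase overshoots its goal by at most $O(\gamma_0)$, so (21) gives $|\xi_t|<2$. Together with (20), this shows that the process never leaves $\Omega$.

Because $\sum\gamma_k=\infty$, inequality (21) also forces every phase to end. Thus $\xi_t\ge1$ infinitely often and $\xi_t\le-1$ infinitely often, and $J_t$ does not converge. ∎
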